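\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ical}{\mathcal I}
\newcommand{\N}{\mathsf N}
\newcommand{\Law}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
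\title{Moment-Accurate Gaussian Mixtures by Noise Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Constant-step stochastic approximation with several hyperbolic equilibria has invariant laws that resemble Gaussian mixtures.
Li and Wu proved that, at step size $a$, the quadratic Wasserstein distance to such a mixture is $o(\sqrt a)$ for all invariant laws at once, with no noise moment beyond the second.
We give a simpler proof of their theorem under the same assumptions.
Subtracting a stationary linear process from the iterates cancels the noise exactly.
The descent inequality that puts the iterates within $O(\sqrt a)$ of the equilibria then puts the remainder within $o(\sqrt a)$.
The Gaussian shape comes from the Lindeberg--Feller theorem, and noise-excited saddles are excluded by the orthogonality of past and future.
The argument needs no limiting generator, no classification of Ornstein--Uhlenbeck measures and no energy matching.
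It also gives an explicit transport bound, which is $O(a\log^{3/2}(1/a))$ for additive Gaussian noise.
\end{abstract}

\section{Introduction}\label{sec:intro}
The long-run state of a stochastic gradient method with fixed step size $a$ is described by an invariant law.
Variances and expected losses under that law are commonly computed from a Gaussian model of the linearized dynamics.
\citet{LiWu2026} justified this practice for finitely many hyperbolic equilibria, by proving a Gaussian-mixture approximation in the metric $W_2$.
Can their theorem be obtained by comparing the iterates directly with a linear recursion?

Two difficulties stand in the way.
First, the usual comparison rests on contraction, and a drift with several roots does not contract.
Excursions cannot simply be discarded, since mass of order $a$ at unit distance from the roots contributes as much variance as the Gaussian bulk.
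Second, saddles may carry mass, and at a saddle the linear recursion is itself unstable.

The recursion under study is the stochastic approximation (SA) scheme
\begin{equation}\label{eq:recursion}
X_{n+1}=X_n-ag(X_n)+a\xi_{n+1},\qquad \xi_{n+1}=\xi(X_n,\zeta_{n+1}),\qquad X_n\in\R^d,
\end{equation}
with i.i.d.\ $\zeta_n$ and conditionally centered noise.
Our argument is easiest to outline for one stable root $m$, with $A=Dg(m)$.
Let $V$ be the stationary solution of $V_{n+1}=(I-aA)V_n+\sqrt a\,\xi_{n+1}$ and put $R_n=X_n-\sqrt aV_n$. Then
\begin{equation}\label{eq:idea}
R_{n+1}=R_n-ag(R_n)+ar_n,\qquad r_n=\sqrt aAV_n-\{g(X_n)-g(X_n-\sqrt aV_n)\}.
\end{equation}
The noise has disappeared.
Since $g$ is Lipschitz, the forcing $r_n$ is at most a constant times $\sqrt a|V_n|$ \emph{wherever $X_n$ lies}, and the constant is small near the root.
Only the tails of the explicit process $V$ matter, so $r_n=o(\sqrt a)$ in $L^2$.
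Descent converts this bound into $R_n=m+o(\sqrt a)$ in $L^2$, which is the desired linearization.

With several roots we use one linear process per root and feed each innovation to the process of the nearest root.
At a saddle, the stationary solution takes its stable part from past noise and its unstable part from future noise.
The iterate cannot anticipate that noise, so the unstable part must be negligible.

\paragraph{Contributions.}
\textbf{A simpler proof.} Theorems~\ref{thm:concentration}--\ref{thm:mixture} are the theorems of \citet{LiWu2026} with the same numbers, hypotheses and conclusions.
We derive them from two applications of one elementary inequality, Lemma~\ref{lem:descent}.
\textbf{Linear representation.} The proof approximates the rescaled iterate in mean square by weighted sums of independent vectors (Theorem~\ref{thm:linear}).
\textbf{Explicit errors.} The same estimates bound the transport cost and the mass of excited saddles (Section~\ref{sec:rate}); Li and Wu list quantitative $W_2$ bounds as a direction for further work.

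\paragraph{Relation to existing theory.}
Small-step limits of invariant laws around one attracting point go back to \citet{KushnerHuang1981} and \citet{Pflug1986}; see also \citet{ChenMouMaguluri2022}.
For the all-root $W_2$ theorem, the only earlier proof we know is that of \citet{LiWu2026}.
It identifies subsequential weak limits as Ornstein--Uhlenbeck (OU) measures and then recovers second moments by computing the stationary energy in two ways.
Table~\ref{tab:proofs} sets the two arguments side by side.
We keep their route to concentration, along with their observations that the descent function is critical at the roots and that the Feller property makes the noise law continuous.
These facts are proved again below.

\begin{table}[t]
\centering\small
\caption{How each proof handles the parts of the theorem.}\label{tab:proofs}
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.31\linewidth}}
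\toprule
Task & \citet{LiWu2026} & This paper\\
\midrule
Concentration & Foster bound and descent (App.~A) & The same, via Lemma~\ref{lem:descent}\\
Noise regularity & Tail bounds for stationary innovations and increments (Lemmas A.2--A.3) & Coupling with the root noise\\
Gaussian shape & Cutoff flux, localized generator, subsequences and Fourier identification (Lemmas B.1, C.1) & Lindeberg--Feller theorem for the linear process\\
Saddles & Classification of hyperbolic OU measures (Lemma B.2) & Pythagoras' identity\\
Quadratic tails & Exact energy asymptotics matched with the OU limit (App.~D) & Lemma~\ref{lem:descent} again\\
\bottomrule
\end{tabular}
\end{table}

Comparison with a linearized recursion is a standard method for a single root \citep{PolyakJuditsky1992,KongSrikant2026}.
The closest instance is \citet{ZhangXie2026}, who replace the noise by its value at the root and the drift by its Jacobian, and obtain the optimal $W_2$ rate for contractive SA.
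Our additional step is to apply the global descent function to the remainder, which removes the need for contraction.

The other ingredients also have precedents.
Subtracting a stochastic convolution to leave an equation without a noise term is familiar from stochastic partial differential equations \citep[e.g.,][]{DaPratoDebussche2003}.
Two-sided solutions of hyperbolic linear equations belong to the theory of exponential dichotomies and noncausal autoregressions \citep{Coppel1978,BrockwellDavis1991}.
Playing a series of future innovations against adaptedness is an idea from trap avoidance with decreasing steps \citep{BrandiereDuflo1996}; see \citet{RaimondTarres2023} for corrections and extensions, and \citet{FortPages1999} for saddle exclusion at constant step.

\section{Model and assumptions}\label{sec:model}
The map $\xi$ in~\eqref{eq:recursion} is measurable and is the same for every $a$.
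Let $\mu_x$ be the law of $\xi(x,\zeta_1)$, let $C(x)$ be its covariance, and let $P_a$ be the transition kernel, with set of invariant probabilities $\Ical_a$.
We write $|\cdot|$ for Euclidean and operator norms, $\norm Y=(\E|Y|^2)^{1/2}$, and $\E[Y;B]=\E[Y\one_B]$.
The distance $W_2(\mu,\nu)$ is the minimum of $\norm{Y-Y'}$ over $Y\sim\mu$ and $Y'\sim\nu$.
The step $a$ is always below a threshold determined by the model.
The letter $K$ denotes varying constants that depend on neither $a$ nor $\pi\in\Ical_a$.

The hypotheses are those of \citet[Assumption~2.1]{LiWu2026} and are in force throughout.
\begin{assumption}[Noise, drift and descent]\label{ass:standing}\leavevmode
\begin{enumerate}
\item Each $\mu_x$ is centered, with $\tr C(x)\le c_0+c_1|g(x)|^2$.
The function $C$ is continuous at every zero of $g$, and $P_a$ is Feller for small $a$.
\item The map $g$ is globally Lipschitz, of class $C^2$, and obeys $\ip x{g(x)}\ge\kappa|x|^2-b$ with $\kappa>0$.
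Its zeros form a finite nonempty set $\Mcal=\{m_1,\dots,m_\ell\}$, and no $A_j=Dg(m_j)$ has an eigenvalue on the imaginary axis.
\item Some $U\in C^2(\R^d)$ of at most quadratic growth has $|D^2U|\le L_U$ and $\ip{\nabla U}g\ge c_U|g|^2$, with $c_U>0$.
\end{enumerate}
\end{assumption}

Put $C_j=C(m_j)$ and $\rho(x)=\min_j|x-m_j|$, and let $J(x)$ be the least index attaining this minimum.
Given $X\sim\pi\in\Ical_a$, the label, rescaled displacement and weights are
\[
J=J(X),\qquad Z=(X-m_J)/\sqrt a,\qquad w_j=\Pp(J=j).
\]
Their dependence on $a$ and $\pi$ is left implicit.

\section{Gaussian mixtures and rootwise moments}\label{sec:main}
This section states the three results of \citet{LiWu2026} that we prove.
The first shows that $Z$ is bounded in $L^2$, so that $(J,Z)$ is tight.
\begin{theorem}[Existence and concentration]\label{thm:concentration}
The set $\Ical_a$ is nonempty for small $a$, and $X\sim\pi\in\Ical_a$ implies
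\[
\E|X|^2\le K,\qquad \E|g(X)|^2\le Ka,\qquad \E\rho(X)^2\le Ka.
\]
\end{theorem}

\paragraph{Gaussian targets.}
Split $I=P_j^s+P_j^u$ into the spectral projectors of $A_j$ for the right and left half-planes, respectively. Set
\[
\bar S_j=\int_0^\infty e^{-A_jt}P_j^sC_j(P_j^s)^Te^{-A_j^Tt}\dd t,\qquad \bar\Gamma_j=\N(0,\bar S_j).
\]
This Gaussian may be singular. Call the root $m_j$ \emph{excited} if $P_j^uC_j(P_j^u)^T\ne0$.

\begin{theorem}[Rootwise moments]\label{thm:moments}
The rescaled displacements satisfy
\begin{equation}\label{eq:ui}
\lim_{M\to\infty}\limsup_{a\downarrow0}\sup_{\pi\in\Ical_a}\E[|Z|^2;|Z|>M]=0.
\end{equation}
For each $j$, the limits
\begin{equation}\label{eq:moments}
\E[Z;J=j]\to0,\qquad \E[ZZ^T;J=j]-w_j\bar S_j\to0
\end{equation}
hold as $a\downarrow0$, uniformly in $\pi\in\Ical_a$.
If invariant laws are chosen so that $\liminf_{a\downarrow0}w_j>0$, then $m_j$ is not excited and
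\[
W_2(\Law(Z\mid J=j),\bar\Gamma_j)\to0,\qquad a^{-1}\Cov(X\mid J=j)\to\bar S_j.
\]
\end{theorem}

The main theorem treats all roots together and does not require the weights to converge.
\begin{theorem}[Mixture approximation]\label{thm:mixture}
For $\pi\in\Ical_a$, put
\[
\bar G_{a,\pi}=\sum_jw_j\N(m_j,a\bar S_j),\qquad
D_a(\pi)^2=\sum_{j:w_j>0}w_jW_2^2(\Law(Z\mid J=j),\bar\Gamma_j).
\]
Then $\sup_{\pi\in\Ical_a}D_a(\pi)\to0$ as $a\downarrow0$, and $W_2(\pi,\bar G_{a,\pi})\le\sqrt a\,D_a(\pi)$.
Hence $W_2(\pi,\bar G_{a,\pi})=o(\sqrt a)$ uniformly in $\pi$.
Every excited root has $\sup_{\pi\in\Ical_a}w_j\to0$.
\end{theorem}
Li and Wu reach Theorem~\ref{thm:mixture} through the uniform integrability~\eqref{eq:ui}.
We bound $D_a$ directly and read off Theorem~\ref{thm:moments} afterwards (Appendix~\ref{app:transport}).

\section{Noise subtraction and linear representation}\label{sec:linear}
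A stationary perturbation of the descent step stays as close to the roots as its forcing allows.
The following form of this fact assumes neither a Markov property nor adaptedness.
\begin{lemma}[Stationary descent]\label{lem:descent}
Let $Y$ and $Y^+=Y-ag(Y)+ar$ be square-integrable random vectors with the same law. Then
\[
\norm{\rho(Y)}\le K\bigl(\norm{\E[r\mid Y]}+\sqrt a\,\norm r\bigr).
\]
\end{lemma}
For the iterate, $r$ is the centered noise and the lemma gives Theorem~\ref{thm:concentration}.
For the remainder in~\eqref{eq:idea}, we use the consequence $\norm{\rho(Y)}\le K\norm r$.

\paragraph{Root noise.}
The theorems concern only the law $\pi$, so we may choose a convenient realization of the chain. Define
\[
\omega(x)=W_2(\mu_x,\mu_{m_{J(x)}}),\qquad \delta_a=\sup_{\pi\in\Ical_a}\norm{\omega(X)}.
\]
\begin{lemma}[Coupling with root noise]\label{lem:noise}
We have $\delta_a\to0$.
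For each $\pi\in\Ical_a$ there is a stationary sequence $(X_n,\xi_n,\eps_n^1,\dots,\eps_n^\ell)_{n\in\mathbb Z}$, with natural filtration $(\F_n)$ and labels $J_n=J(X_n)$, such that $X_n=X_{n-1}-ag(X_{n-1})+a\xi_n$ has law $\pi$ and
\[
\Law(\xi_n\mid\F_{n-1})=\mu_{X_{n-1}},\qquad
\Law(\eps_n^j\mid\F_{n-1})=\mu_{m_j},\qquad
\norm{\xi_n-\eps_n^{J_{n-1}}}\le\delta_a.
\]
In particular, for each $j$ and $n$, the sequence $(\eps_k^j)_{k>n}$ is i.i.d.\ and independent of $\F_n$.
\end{lemma}
From now on $(X,J,Z)$ refers to time zero of this sequence.

\paragraph{Past and future sums.}
The two-sided Green's function of the linear recursion at $m_j$ is
\[
H_j(k)=\begin{cases}(I-aA_j)^kP_j^s,&k\ge0,\\-(I-aA_j)^kP_j^u,&k<0.\end{cases}
\]
For some $c>0$ determined by the matrices $A_j$, it satisfies (Appendix~\ref{app:noise})
\begin{equation}\label{eq:green}
H_j(k)-(I-aA_j)H_j(k-1)=\one\{k=0\}I,\qquad |H_j(k)|\le Ke^{-ca|k|}.
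\end{equation}
Put $\lambda=\log(1/a)$ and $N=\lceil\lambda/(ca)\rceil$.
This many steps suffice for $H_j$ to decay, but are too few for the label to change with appreciable probability.
Define
\[
L_j^s=\sqrt a\sum_{-N<k\le0}H_j(-k)\eps_k^j,\qquad
L_j^u=\sqrt a\sum_{0<k<N}H_j(-k)\eps_k^j.
\]
These are sums of independent vectors, and their laws do not depend on $\pi$.
\begin{lemma}[Gaussian limits of the sums]\label{lem:clt}
Let $T_j=\int_0^\infty e^{A_jt}P_j^uC_j(P_j^u)^Te^{A_j^Tt}\dd t$. As $a\downarrow0$,
\[
\beta_a:=\max_j\bigl\{W_2(\Law(L_j^s),\bar\Gamma_j)+W_2(\Law(L_j^u),\N(0,T_j))\bigr\}\to0.
\]
\end{lemma}

All errors are measured by one quantity, which the two lemmas show to be small:
\begin{equation}\label{eq:error}
e_a=\delta_a+\beta_a+\sqrt a\,\lambda^{3/2}\longrightarrow0.
\end{equation}
\begin{theorem}[Linear representation]\label{thm:linear}
With $J'=J_{-N}$, every $\pi\in\Ical_a$ satisfies
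\begin{equation}\label{eq:linear}
\norm{Z-L_{J'}^s}^2+\sum_jw_j\norm{L_j^u}^2\le Ke_a^2.
\end{equation}
\end{theorem}
The first term gives the Gaussian approximation, and the second rules out excited roots.

\section{Transport rates and saddle mass}\label{sec:rate}
Passing from the representation to conditional laws gives a quantitative form of Theorem~\ref{thm:mixture}.
\begin{proposition}[Explicit errors]\label{prop:rate}
Every $\pi\in\Ical_a$ has $D_a(\pi)\le Ke_a$, and $w_j\le Ke_a^2$ at each excited root.
\end{proposition}
For additive noise, $\delta_a=0$.
The term $\beta_a$ is a central limit error for independent summands, of the kind studied by \citet{Bonis2024}.
It is elementary to bound when the root noise is Gaussian.
\begin{corollary}[Gaussian root noise]\label{cor:gaussian}
Suppose that each $\mu_{m_j}$ is Gaussian, possibly singular, and that $\omega\le K\rho$ near the roots. Then, for all $\pi\in\Ical_a$,
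\[
D_a(\pi)\le K\sqrt a\log^{3/2}(1/a),\qquad W_2(\pi,\bar G_{a,\pi})\le Ka\log^{3/2}(1/a).
\]
\end{corollary}
For comparison, $D_a$ is at least of order $\sqrt a$ whenever a root of nonvanishing weight has a nonzero first-order mean shift \citep[Appendix~E.1]{LiWu2026}.

\section{Discussion}
Concentration and moment accuracy are the same estimate, applied before and after the noise is subtracted.
Descent handles the global geometry, and the only distributional limit taken is that of a sum of independent vectors.

The proof says nothing about the weights of unexcited roots, which Assumption~\ref{ass:standing} does not determine.
We have not revisited the mean expansions or smooth-test rates of Li and Wu, and we do not know whether the logarithm in Corollary~\ref{cor:gaussian} is necessary.

\section*{Reproducibility statement}
Appendices~\ref{app:descent}--\ref{app:transport} give the full proof of Theorems~\ref{thm:concentration}--\ref{thm:mixture}.
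They use no result of \citet{LiWu2026} and no computation.

\section*{AI use statement}
This manuscript, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Bhatia(1997)]{Bhatia1997}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Bonis(2024)]{Bonis2024}
T.~Bonis. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248, 2024.
\bibitem[Brandi\`ere and Duflo(1996)]{BrandiereDuflo1996}
O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32:395--427, 1996.
\bibitem[Brockwell and Davis(1991)]{BrockwellDavis1991}
P.~J. Brockwell and R.~A. Davis. \emph{Time Series: Theory and Methods}. Springer, second edition, 1991.
\bibitem[Chen et~al.(2022)]{ChenMouMaguluri2022}
Z.~Chen, S.~Mou, and S.~T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(1), 2022.
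\bibitem[Coppel(1978)]{Coppel1978}
W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Mathematics 629. Springer, 1978.
\bibitem[Da~Prato and Debussche(2003)]{DaPratoDebussche2003}
G.~Da~Prato and A.~Debussche. Strong solutions to the stochastic quantization equations. \emph{Ann. Probab.}, 31:1900--1916, 2003.
\bibitem[Fort and Pag\`es(1999)]{FortPages1999}
J.-C. Fort and G.~Pag\`es. Asymptotic behavior of a Markovian stochastic algorithm with constant step. \emph{SIAM J. Control Optim.}, 37:1456--1482, 1999.
\bibitem[Kong and Srikant(2026)]{KongSrikant2026}
S.~T. Kong and R.~Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445, 2026.
\bibitem[Kushner and Huang(1981)]{KushnerHuang1981}
H.~J. Kushner and H.~Huang. Asymptotic properties of stochastic approximations with constant coefficients. \emph{SIAM J. Control Optim.}, 19:87--105, 1981.
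\bibitem[Li and Wu(2026)]{LiWu2026}
X.~Li and W.~B. Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.
\bibitem[Pflug(1986)]{Pflug1986}
G.~Ch. Pflug. Stochastic minimization with constant step-size: Asymptotic laws. \emph{SIAM J. Control Optim.}, 24:655--666, 1986.
\bibitem[Polyak and Juditsky(1992)]{PolyakJuditsky1992}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.
\bibitem[Raimond and Tarr\`es(2023)]{RaimondTarres2023}
O.~Raimond and P.~Tarr\`es. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.
\bibitem[van~der Vaart(1998)]{vanderVaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Villani(2009)]{Villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
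\bibitem[Zhang and Xie(2026)]{ZhangXie2026}
Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
\end{thebibliography}

\clearpage
\appendix
\section*{Guide to the appendices}
Each appendix relies only on those before it. The last one is not needed for the main theorem.
\begin{center}\small
\begin{tabular}{p{0.62\linewidth}l}
\toprule
Step & Location\\
\midrule
The descent inequality and its application to the iterate & Appendix~\ref{app:descent}\\
Coupled noise and the central limit theorem & Appendix~\ref{app:noise}\\
The descent inequality applied to the remainder & Appendix~\ref{app:linear}\\
Transport, moments and saddle weights & Appendix~\ref{app:transport}\\
The rate for Gaussian root noise & Appendix~\ref{app:gaussian}\\
\bottomrule
\end{tabular}
\end{center}
We quote three textbook facts about laws on $\R^d$ with finite second moments.
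\begin{itemize}
\item[(F1)] Weak convergence together with convergence of $\int|z|^2$ is equivalent to $W_2$ convergence \citep[Theorem~6.9]{Villani2009}.
\item[(F2)] If two laws depend measurably on a parameter, a $W_2$-optimal coupling of them can be chosen measurably in that parameter \citep[Corollary~5.22]{Villani2009}.
\item[(F3)] Let each row of a triangular array consist of independent centered vectors $Y_k$.
If $\sum_k\Cov(Y_k)\to S$ and $\sum_k\E[|Y_k|^2;|Y_k|>\eta]\to0$ for every $\eta>0$, then $\sum_kY_k$ converges weakly to $\N(0,S)$ \citep[Proposition~2.27]{vanderVaart1998}.
\end{itemize}

\section{Descent, existence and concentration}\label{app:descent}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The ratio $|g|/\rho$ is continuous and positive off $\Mcal$.
Its lower limit is positive at each root because $A_j$ is invertible, and at infinity because $\ip x{g(x)}\ge\kappa|x|^2-b$.
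Since $g$ is also Lipschitz,
\begin{equation}\label{eq:comparable}
K^{-1}\rho\le|g|\le K\rho.
\end{equation}
Dividing $\ip{\nabla U(m_j+ty)}{g(m_j+ty)}\ge0$ by $t$ and letting $t\downarrow0$ gives $\ip{\nabla U(m_j)}{A_jy}\ge0$ for all $y$.
Thus $\nabla U(m_j)=0$, and $|\nabla U|\le L_U\rho\le K|g|$.

By Taylor's formula,
\[
U(Y^+)-U(Y)\le a\ip{\nabla U(Y)}{r-g(Y)}+L_Ua^2\bigl(|g(Y)|^2+|r|^2\bigr).
\]
Every term is integrable, and the left side has mean zero. With $s=\norm{g(Y)}$ we obtain
\[
(c_U-L_Ua)s^2\le Ks\,\norm{\E[r\mid Y]}+L_Ua\norm r^2.
\]
For $L_Ua\le c_U/2$ this gives $s\le K(\norm{\E[r\mid Y]}+\sqrt a\norm r)$, and~\eqref{eq:comparable} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concentration}]
Let $q(x)=|x|^2$. Since $|g|^2+\tr C\le K(1+q)$, for small $a$ we have
\[
P_aq(x)=q(x)-2a\ip x{g(x)}+a^2\{|g(x)|^2+\tr C(x)\}\le(1-\kappa a)q(x)+Ka.
\]
Hence $P_a^nq\le(1-\kappa a)^nq+K$.
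The averages $n^{-1}\sum_{k<n}P_a^k(0,\cdot)$ are therefore tight, and the Feller property makes their limit points invariant (the Krylov--Bogolyubov argument).
For any $\pi\in\Ical_a$ and $M>0$,
\[
\pi(q\wedge M)=\pi P_a^n(q\wedge M)\le\pi\bigl(\{(1-\kappa a)^nq+K\}\wedge M\bigr).
\]
Letting $n\to\infty$ and then $M\to\infty$ gives $\E|X|^2\le K$, and so $\E\tr C(X)\le K$.
Now apply Lemma~\ref{lem:descent} to one stationary step, with $r=\xi(X,\zeta_1)$.
Here $\E[r\mid X]=0$ and $\norm r\le K$, so $\norm{\rho(X)}\le K\sqrt a$.
The bound on $g(X)$ follows from~\eqref{eq:comparable}.
\end{proof}

\section{Root noise and independent sums}\label{app:noise}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix a step $a_0$ with Feller kernel.
The law $\mu_x$ is the image of $P_{a_0}(x,\cdot)$ under $y\mapsto(y-x)/a_0+g(x)$, so it is weakly continuous in $x$ by Slutsky's lemma.
Continuity of $C$ at the roots and (F1) give $\omega(x)\to0$ as $\rho(x)\to0$.
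Moreover,
\begin{equation}\label{eq:omega}
\omega(x)\le\sqrt{\tr C(x)}+\max_j\sqrt{\tr C_j}\le K(1+\rho(x)).
\end{equation}
For each $\eta>0$ we thus have $\omega\le\eta+K_\eta\rho$, and Theorem~\ref{thm:concentration} gives $\limsup_{a\downarrow0}\delta_a\le\eta$.

Start from $X_0\sim\pi$.
Given the past, with $X_{n-1}=x$ and $J(x)=j$, draw $(\xi_n,\eps_n^j)$ from the optimal coupling of $\mu_x$ and $\mu_{m_j}$ supplied by (F2).
Draw $\eps_n^i\sim\mu_{m_i}$ independently for $i\ne j$, and put $X_n=x-ag(x)+a\xi_n$.
Then $(X_n)$ has kernel $P_a$, so the enlarged Markov chain is stationary for $n\ge1$.
Its two-sided stationary extension has all the stated properties.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:green}]
The identity follows from the definition; at $k=0$ it reads $P_j^s+P_j^u=I$.
Let $3c$ be the least distance from an eigenvalue of any $A_j$ to the imaginary axis.
In a rescaled complex Jordan basis, the nilpotent part of $A_j$ has norm at most $c$.
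In that basis, both $I-aA_j$ on the range of $P_j^s$ and $(I-aA_j)^{-1}=I+aA_j+O(a^2)$ on the range of $P_j^u$ have norm at most $1-2ca+O(a^2)\le e^{-ca}$.
\end{proof}
Since $e^{-caN}\le a$, summing the geometric bound gives
\begin{equation}\label{eq:sums}
a\sum_{k\in\mathbb Z}|H_j(k)|^2\le K,\qquad a\sum_{|k|\ge N}|H_j(k)|^2\le Ka^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We have $aN\to\infty$ and $(I-aA_j)^{\lfloor t/a\rfloor}\to e^{-A_jt}$ for each $t\in\R$.
Write the covariances as integrals of step functions in $t$.
Dominated convergence, justified by~\eqref{eq:green}, gives $\Cov(L_j^s)\to\bar S_j$ and $\Cov(L_j^u)\to T_j$.
By~\eqref{eq:green} and~\eqref{eq:sums}, each Lindeberg sum is at most $K\E[|\eps_0^j|^2;K\sqrt a|\eps_0^j|>\eta]$.
This tends to zero because $\eps_0^j$ has the fixed square-integrable law $\mu_{m_j}$.
Apply (F3) and (F1).
\end{proof}

\section{Noise cancellation and the remainder}\label{app:linear}
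This appendix proves Theorem~\ref{thm:linear}.
Choose $\rho_0\in(0,1]$ so that $|x-m_j|<\rho_0$ implies $J(x)=j$.
The $\xi_k$ are martingale differences with $\norm{\xi_k}^2=\E\tr C(X)\le K$.

\paragraph{The label persists.}
Summing the recursion from time $-N$ and using Theorem~\ref{thm:concentration}, we find for $|k|\le N$ that
\begin{equation}\label{eq:persist}
\norm{X_k-m_{J'}}\le\norm{\rho(X)}+2Na\norm{g(X)}+a\sqrt{2N}\norm{\xi_0}\le K\sqrt a\,\lambda.
\end{equation}
Chebyshev's inequality at level $\rho_0$ then gives $\Pp(J_k\ne J')\le Ka\lambda^2$.

\paragraph{The linear process.}
Define
\[
V_n^j=\sqrt a\sum_{k\in\mathbb Z}H_j(n-k)\one\{J_{k-1}=j\}\xi_k,\qquad V_n=\sum_jV_n^j.
\]
By~\eqref{eq:green}, the series converges in $L^2$, the sequence $(X_n,V_n)$ is stationary, and
\begin{equation}\label{eq:V}
V_1^j=(I-aA_j)V_0^j+\sqrt a\,\one\{J_0=j\}\xi_1.
\end{equation}
Orthogonality and~\eqref{eq:sums} give $\norm{V_0^j}\le K$.
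Next, write
\[
V_0^j-\one\{J'=j\}(L_j^s+L_j^u)=\sqrt a\sum_{k\in\mathbb Z}H_j(-k)\Delta_k,
\]
where $\Delta_k=\one\{J_{k-1}=j\}\xi_k$ for $|k|\ge N$, and
\[
\Delta_k=\one\{J_{k-1}=j\}(\xi_k-\eps_k^j)+\bigl(\one\{J_{k-1}=j\}-\one\{J'=j\}\bigr)\eps_k^j\qquad(|k|<N).
\]
The indicators in $\Delta_k$ are $\F_{k-1}$-measurable, so the $\Delta_k$ are martingale differences.
For $|k|<N$, independence of $\eps_k^j$ from $\F_{k-1}$ and persistence of the label give $\norm{\Delta_k}\le\delta_a+K\sqrt a\lambda$.
For $|k|\ge N$ we have $\norm{\Delta_k}\le K$.
Orthogonality and~\eqref{eq:sums} yield
\begin{equation}\label{eq:VL}
\norm{V_0^j-\one\{J'=j\}(L_j^s+L_j^u)}\le Ke_a.
\end{equation}

\paragraph{A small factor.}
The remaining errors will all carry the factor
\[
\theta=\min\{1,\ |X_0-m_{J'}|+\sqrt a|V_0|\},
\]
which satisfies $\norm\theta\le K\sqrt a\lambda$ by~\eqref{eq:persist}.
Let $L$ be any of the sums $L_j^s,L_j^u$, and let $G$ have its limit law from Lemma~\ref{lem:clt}.
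Since $0\le\theta\le1$ and $z\mapsto(|z|-M)_+$ is $1$-Lipschitz, every $M>0$ satisfies
\[
\norm{\theta L}\le M\norm\theta+\norm{(|L|-M)_+}\le M\norm\theta+\beta_a+\norm{(|G|-M)_+}.
\]
Take $M$ to be a sufficiently large multiple of $\sqrt\lambda$, so that the Gaussian term is at most $K\sqrt a$.
Together with~\eqref{eq:VL}, this gives
\begin{equation}\label{eq:theta}
\norm{\theta L_j^s}+\norm{\theta L_j^u}+\norm{\theta V_0^j}\le Ke_a.
\end{equation}

\paragraph{Descent for the remainder.}
Let $R_n=X_n-\sqrt aV_n$ and $\bar A=\int_0^1Dg(X_0-t\sqrt aV_0)\dd t$, so that $g(X_0)=g(R_0)+\sqrt a\bar AV_0$.
Sum~\eqref{eq:V} over $j$, multiply by $\sqrt a$, and subtract from the recursion for $X_1$.
The term $a\xi_1$ cancels, leaving
\[
R_1=R_0-ag(R_0)+ar,\qquad r=\sqrt a\sum_j(A_j-\bar A)V_0^j.
\]
If $\theta<1$, the segment from $X_0$ to $R_0$ lies within distance $\theta$ of $m_{J'}$.
Since $Dg$ is bounded and locally Lipschitz, $|A_{J'}-\bar A|\le K\theta$ in all cases. Therefore
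\[
\norm r\le K\sqrt a\sum_j\bigl(\norm{\theta V_0^j}+\norm{\one\{J'\ne j\}V_0^j}\bigr)\le K\sqrt a\,e_a,
\]
by~\eqref{eq:theta} and~\eqref{eq:VL}.
The vectors $R_0$ and $R_1$ are square-integrable and have the same law, so Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:R}
\norm{\rho(R_0)}\le K\sqrt a\,e_a.
\end{equation}
If $\theta<\rho_0$, both $X_0$ and $R_0$ have label $J'$, and $|Z-V_0|=\rho(R_0)/\sqrt a$.
Otherwise we use $|Z|=\rho(X_0)/\sqrt a\le\rho(R_0)/\sqrt a+|V_0|$.
In either case,
\[
|Z-V_0|\le\rho(R_0)/\sqrt a+2\rho_0^{-1}\theta|V_0|.
\]
Combining~\eqref{eq:VL}--\eqref{eq:R}, we conclude that $\norm{Z-L_{J'}^s-L_{J'}^u}\le Ke_a$.

\paragraph{Past and future.}
Both $J'$ and $Z-L_{J'}^s$ are $\F_0$-measurable, whereas each $L_j^u$ is centered and independent of $\F_0$.
As $\Pp(J'=j)=w_j$, Pythagoras' identity reads
\[
\norm{Z-L_{J'}^s-L_{J'}^u}^2=\norm{Z-L_{J'}^s}^2+\sum_jw_j\norm{L_j^u}^2.
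\]
This proves~\eqref{eq:linear}.\qed

\section{Transport, moments and saddle weights}\label{app:transport}
\begin{proof}[Proof of Proposition~\ref{prop:rate}]
At an excited root, the integrand defining $T_j$ is continuous, positive semidefinite and nonzero at $t=0$.
Thus $\norm{L_j^u}^2\to\tr T_j>0$, and~\eqref{eq:linear} gives $w_j\le Ke_a^2$.

Now fix any $j$ with $w_j>0$. Since $L_j^s$ is independent of $J'$,
\[
\Pp(Z\in\cdot\,,J=j)=w_j\Law(Z\mid J=j),\qquad \Pp(L_j^s\in\cdot\,,J'=j)=w_j\Law(L_j^s).
\]
Couple the parts of these measures coming from $\{J=J'=j\}$ by the pair $(Z,L_j^s)$.
The leftover parts have equal mass; couple them arbitrarily and use $|z-y|^2\le2|z|^2+2|y|^2$.
Summing over $j$ gives
\[
\sum_{j:w_j>0}w_jW_2^2(\Law(Z\mid J=j),\Law(L_j^s))
\le\norm{Z-L_{J'}^s}^2+2\E[|Z|^2+|L_{J'}^s|^2;J\ne J'].
\]
Because $\one\{J\ne J'\}\le\theta/\rho_0$, the right side is at most $Ke_a^2$ by~\eqref{eq:linear} and~\eqref{eq:theta}.
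The triangle inequality gives $D_a(\pi)\le Ke_a+\beta_a\le Ke_a$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:moments} and~\ref{thm:mixture}]
By Proposition~\ref{prop:rate} and~\eqref{eq:error}, both $D_a(\pi)$ and the weights of excited roots tend to zero uniformly.
Mixing optimal conditional couplings with the weights $w_j$ realizes $(J,Z)$ together with a vector $G$ such that
\[
\Law(G\mid J=j)=\bar\Gamma_j,\qquad\norm{Z-G}=D_a(\pi).
\]
The pair $(m_J+\sqrt aZ,\ m_J+\sqrt aG)$ couples $\pi$ with $\bar G_{a,\pi}$, which completes Theorem~\ref{thm:mixture}.

The pointwise bound $|Z|\one\{|Z|>M\}\le2|Z-G|+|G|\one\{|G|>M/2\}$ gives~\eqref{eq:ui}, since the law of $G$ is a mixture of $\ell$ fixed Gaussians.
For~\eqref{eq:moments}, note that $\E[G;J=j]=0$ and $\E[GG^T;J=j]=w_j\bar S_j$, while
\[
\E|Z-G|\le D_a(\pi),\qquad \E|ZZ^T-GG^T|\le D_a(\pi)(\norm Z+\norm G)\le KD_a(\pi).
\]
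Finally, suppose $\liminf_{a\downarrow0}w_j>0$.
Then $m_j$ cannot be excited, and $W_2(\Law(Z\mid J=j),\bar\Gamma_j)\le D_a(\pi)/\sqrt{w_j}\to0$.
Dividing~\eqref{eq:moments} by $w_j$ shows that $a^{-1}\Cov(X\mid J=j)=\Cov(Z\mid J=j)\to\bar S_j$.
\end{proof}

\section{The rate for Gaussian root noise}\label{app:gaussian}
\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
By~\eqref{eq:omega}, the bound $\omega\le K\rho$ extends to all of $\R^d$, so $\delta_a\le K\sqrt a$.
Fix a root and drop its index.
The sum $L^s$ is centered Gaussian with covariance $\Sigma=a\sum_{0\le k<N}H(k)CH(k)^T$. Telescoping gives
\[
\Sigma-(I-aA)\Sigma(I-aA)^T=aP^sC(P^s)^T-aH(N)CH(N)^T.
\]
Since $|\Sigma|\le K$, $|H(N)|\le Ka$ and $A\bar S+\bar SA^T=P^sC(P^s)^T$, the difference $Q=\Sigma-\bar S$ obeys $|AQ+QA^T|\le Ka$.
Also $Q=P^sQ(P^s)^T$, so
\[
Q=\int_0^\infty e^{-At}P^s(AQ+QA^T)(P^s)^Te^{-A^Tt}\dd t=O(a).
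\]
The same telescoping for $L^u$ gives $-A\Cov(L^u)-\Cov(L^u)A^T=P^uC(P^u)^T+O(a)$, and hence $\Cov(L^u)-T=O(a)$.
For positive semidefinite $S$ and $S'$, using a common standard Gaussian vector gives
\[
W_2(\N(0,S),\N(0,S'))\le\sqrt d\,|S^{1/2}-S'^{1/2}|\le\sqrt{d\,|S-S'|},
\]
where the last step is the square-root inequality of \citet[Theorem~X.1.1]{Bhatia1997}.
Thus $\beta_a\le K\sqrt a$ and $e_a\le K\sqrt a\,\lambda^{3/2}$.
Proposition~\ref{prop:rate} and Theorem~\ref{thm:mixture} give the two bounds.
\end{proof}
\end{document}
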